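# On the model-free predictive potential of principal components

Claude

*Autonomous unpublished manuscript*

**Abstract:** Principal components are routinely used to reduce a predictor before a nonlinear regression is fitted, but the probabilistic explanations of why this works concern linear correlation. We prove results that need no model for the response and allow any regression on the reduced predictor. Let the predictor be Gaussian with an arbitrarily oriented covariance operator, and let the conditional distribution of the response $Y$ be arbitrary. A reduction is scored by the variance of $g(Y)$ that its best measurable function explains, averaged over the orientation. We show that the first $k+O(k/\log k)$ principal components score at least as well as any $k$ linear features chosen without reference to the response. The inequality has no error term, and it holds in every dimension, for every spectrum and for every square-integrable $g(Y)$. We also show that a component is at least as useful as any lower-ranking one once four components above it have been retained. Some allowance of this kind is necessary, because the second component alone can beat the first by an arbitrarily large factor. Both results extend to infinite-dimensional predictors.

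**MSC 2020 subject classifications:** Primary 62H25; secondary 62G08, 60E15.

**Keywords and phrases:** Dimension reduction, nonparametric regression, positive definite kernels, principal components, unitary invariance.

## 1. Introduction

Principal component analysis (PCA) is often the first step of a regression analysis. The predictor $X$ is replaced by its leading components, and a flexible method is then fitted to them. The components are computed without the response, so whether the leading ones deserve to be kept has long been disputed. See Cox (1968), Jolliffe (1982) and Cook (2007). Mosteller and Tukey (1977) granted that a malicious opponent could always invent a response that defeats the practice, but doubted that nature behaves in this way.

We ask what happens when the opponent knows the eigenvalues and our method, may use any conditional distribution for $Y|X$, and lacks only the orientation of $X$. Are the leading components then the right ones to keep?

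Following a conjecture of Li (2007), Artemiou and Li (2009) and Ni (2011) answered this for linear models. Let $X_i$ be the $i$th principal component and $\lambda_i$ its variance. When the covariance $\Sigma$ is arbitrarily oriented relative to the regression coefficients,

$$P\{\mathrm{Corr}^2(Y,X_i|\Sigma)\ge \mathrm{Corr}^2(Y,X_j|\Sigma)\}=(2/\pi)E\{\arctan[(\lambda_i/\lambda_j)^{1/2}]\}.\tag{1}$$

Artemiou and Li (2013) treated single-index and sufficient dimension reduction models, and Jones and Artemiou (2020) treated functional predictors. Artemiou (2021) recovered such results for mutual information in Gaussian settings.

Our starting point is Jones, Artemiou and Li (2020). They proved (1) for kernel principal components and a function $g(Y)$ of an arbitrary response, assuming that $\Sigma$ is unitarily invariant. Jones and Artemiou (2021) weakened the hypotheses and gave an infinite-dimensional version. The theorem of 2020 requires $E[g(Y)|X]$ to lie in the kernel space, that is, to be linear in the components. It also scores each component by a correlation, so it does not describe what a nonlinear regression can extract from several components together.

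Other optimality results for PCA likewise restrict the response. Rao (1964) considered linear reconstruction, and Hall and Yang (2010) and Kim et al. (2026) considered linear regression. Geiger and Kubin (2012) considered signal-plus-noise models, and Huang et al. (2019) considered rotation-invariant ensembles of weakly dependent attributes.

We remove the restrictions on the response and on the regression, at the price of taking $X$ to be Gaussian. Let $P_V$ be the projection onto a subspace $V$. Let $\mathfrak N$ be the $\sigma$-field generated by $\Sigma$, $V$ and the conditional distribution of $Y|X$. The *predictive potential* of $V$ is

$$\Pi(V)=E\,\mathrm{Var}\{E[g(Y)|P_VX,\mathfrak N]\,|\,\mathfrak N\}.\tag{2}$$

Maximising $\Pi(V)$ is the same as minimising the mean squared error of the best predictor based on $P_VX$. Let $V_k$ be the span of the first $k$ eigenvectors of $\Sigma$. Our main result, theorem 2, is that every unsupervised $V$ of dimension $k$ satisfies

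$$\Pi(V)\le\Pi(V_{K(k)}),\qquad K(k)=k+O(k/\log k),\qquad K(k)\le 2k+36.$$

The number $K(k)$ depends on nothing but $k$. In particular, no smoothness or low-dimensional structure is required of the response. Theorem 1 compares the components with one another: if four components ranking above $X_i$ are retained, then adding $X_i$ is at least as good as adding any $X_j$ with $j>i$.

The Cauchy-ratio argument behind (1) is not available for this problem. We instead represent each reduction by a differential operator acting on invariant positive definite kernels, and prove inequalities between these operators. The classical ingredients are the two-copy formula for explained variance (Sobol', 1993), the description of orthogonal invariants (Weyl, 1939), and the self-decomposability of the gamma distribution (Steutel and van Harn, 2004).

Section 2 gives examples which show what cannot be true, and section 3 formulates the problem. The main results are proved in section 4 and carried to infinite dimensions in section 5. Section 6 concludes.

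## 2. Some cautionary examples

In this section $X$ is $p$-dimensional, the eigenvalues $\lambda_1>\dots>\lambda_p>0$ are fixed, and the eigenvectors $u_1,\dots,u_p$ form a uniformly random frame. We take $g(Y)=Y=f(X)$.

First, (1) fails for nonlinear responses. Let $X|\Sigma\sim N(0,\Sigma)$, fix $\beta\neq0$, and put

$$f(x)=\Big(e^{-\|x\|^2}-\frac{w}{1+2\lambda_1}\Big)\langle\beta,x\rangle,\qquad w=Ee^{-\|X\|^2}.$$

Then

$$\mathrm{Cov}(Y,X_i|\Sigma)=w\lambda_i\langle\beta,u_i\rangle\Big(\frac1{1+2\lambda_i}-\frac1{1+2\lambda_1}\Big).$$

So $Y$ is never correlated with the first component, and is almost surely correlated with all the others.

Second, the criterion (2) requires an assumption on the distribution of $X$. Let $X_p$ be a multiple of a standard normal variable, and let $X_1,\dots,X_{p-1}$ be multiples of distinct nonconstant even Hermite polynomials of that variable. The last component determines $X$, while all the others together do not.

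Third, the leading component need not be the best one even for Gaussian $X$.

**Proposition 1.** *Let $p=2$ and $X|\Sigma\sim N(0,\Sigma)$. The ratio $\Pi(\mathrm{span}\,u_2)/\Pi(\mathrm{span}\,u_1)$ is unbounded over smooth compactly supported $f$.*

*Proof.* Take $f(x)=\psi(\|x\|)\cos(N\vartheta)$. Here $\vartheta$ is the polar angle, $N$ is a multiple of 4, and $\psi\ne0$ is smooth with support in $[t_0,t_0+1]$, where $t_0>0$. Let $\gamma$ and $\tilde\gamma$ be the densities of the retained and the discarded component. Averaging over the orientation gives

$$2\Pi=\int|I_N|^2\gamma-\Big|\int I_N\gamma\Big|^2,\qquad I_N(z)=\int\psi\big(\sqrt{z^2+v^2}\big)e^{iN\arg(z+iv)}\tilde\gamma(v)\,dv.$$

Since $\partial_v\arg(z+iv)=z/(z^2+v^2)$, integration by parts gives $|I_N(z)|\le \mathrm{const}/(1+N|z|)$. Also

$$I_N(z/N)\to\int\psi(|v|)e^{-iz/v}\tilde\gamma(v)\,dv.$$

Dominated convergence, followed by Plancherel's theorem in the variable $1/v$, gives

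$$N\Pi\to\pi\gamma(0)\int v^2\psi(|v|)^2\tilde\gamma(v)^2\,dv.$$

The limiting ratio is therefore at least $(\lambda_2/\lambda_1)^{1/2}\exp\{t_0^2(1/\lambda_2-1/\lambda_1)\}$, and $t_0$ is arbitrary. □

## 3. Technical formulation of the problem

Let $X$ take values in a real separable Hilbert space $\mathcal H$, and let $Y$ take values in any measurable space. As in Jones, Artemiou and Li (2020), nature chooses a covariance operator $\Sigma$ and a conditional distribution $\nu$ for $Y|X$. We take $\nu$ to be jointly measurable and allow it to be nonrandom. Let $g$ be any real measurable function with $Eg(Y)^2<\infty$. Put $f_\nu(x)=\int g(y)\,\nu(dy,x)$, with value 0 where the integral does not exist.

**Assumption 1.** *$X|\Sigma\sim N(0,\Sigma)$, and the eigenvalues $\lambda_1>\lambda_2>\cdots$ of $\Sigma$ are almost surely positive and simple.*

**Assumption 2.** *One of the following holds.*

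*(a) $\mathcal H$ is finite-dimensional and $U\Sigma U^{-1}\overset{\mathcal D}=\Sigma$ for every unitary $U$.*

*(b) For every unitary $U$, the processes $\nu(A,Ux)$ and $\nu(A,x)$, indexed by $(A,x)$, have the same finite-dimensional distributions.*

Version (a) is the invariance assumption of Jones, Artemiou and Li (2020), and leaves $\nu$ free. Version (b) leaves $\Sigma$ free.

**Definition 1.** *An unsupervised reduction is a random finite-dimensional subspace $V$ such that*

$$V\perp\!\!\!\perp X|\Sigma,\qquad \nu\perp\!\!\!\perp(X,\Sigma,V),\qquad Y|(X,\Sigma,V,\nu)\sim\nu(\cdot,X).$$

*Under assumption 2(a) we also require $(U\Sigma U^{-1},UV)\overset{\mathcal D}=(\Sigma,V)$ for every unitary $U$.*

The last requirement prevents $V$ from encoding knowledge of a fixed $\nu$. We suppose throughout that the conditions hold for $V=\{0\}$. They then hold for $V_S=\mathrm{span}\{u_i:i\in S\}$, where $S$ is any finite set. They also hold for uniformly random subspaces and for subspaces computed equivariantly from an independent unlabelled sample.

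Now let $\mathcal H=\mathbb R^p$. For fixed $\Sigma$ and $V$, let $X,X'$ be conditionally independent copies of the predictor given $P_VX$. With $dU$ denoting the Haar probability measure on the orthogonal group, define

$$T_f(V)=\int E\{E[f(UX)|P_VX]^2\}\,dU=\int E[f(UX)f(UX')]\,dU.$$

**Lemma 1.** *Under assumptions 1 and 2, every unsupervised reduction satisfies*

$$\Pi(V)=E[T_{f_\nu}(V)-T_{f_\nu}(\{0\})].$$

*Almost surely, any inequality $T_f(V)\le T_f(V')$ which holds for all polynomials $f$ also holds for $f_\nu$.*

*Proof.* Take $(X,X')$ independent of $\nu$. Then $E\{E[g(Y)|P_VX,\mathfrak N]^2\}=E[f_\nu(X)f_\nu(X')]$. Under either version of assumption 2, this quantity and $Ef_\nu(X)^2$ are unchanged when $f_\nu$ is replaced by $f_\nu\circ U$. Integrating over $U$ gives the formula.

The same argument shows that almost surely $f_\nu\in L^2(\bar P)$, where $\bar P$ is the Haar average of the rotations of $N(0,\Sigma)$. Polynomials are dense in $L^2(\bar P)$ because $\bar P$ has exponential moments. Finally, $f\mapsto T_f(V)^{1/2}$ is a seminorm bounded by the norm of $L^2(\bar P)$. □

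## 4. Predictive power of PCA with finite-dimensional predictors

By lemma 1, we may fix $\Sigma$ and $V$ and take $f$ to be a polynomial. We first develop a calculus for $T_f$. We then compare sets of principal components, and finally treat arbitrary reductions.

### 4.1. A calculus for unitarily invariant kernels

For $n\ge0$, let $\mathcal P_n$ be the cone of real polynomials $C$ in three variables such that $C(\|x\|^2,\|x'\|^2,\langle x,x'\rangle)$ is a symmetric positive semidefinite kernel on $\mathbb R^n$. Thus $\mathcal P_{n+1}\subset\mathcal P_n$, and $\mathcal P_0=\{C:C(0)\geq0\}$.

Define the commuting operators

$$a=-\partial_1,\qquad b=-\partial_2,\qquad c=\tfrac12\partial_3,\qquad s=a+b-2c,\qquad h=(a-c)(b-c).$$

Every formal power series in $a,b,c$ acts on polynomials, since only finitely many of its terms contribute. Integrals and derivatives of series are taken coefficientwise. For $z,z'\in\mathbb R^n$, put

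$$e(z,z')=\exp(-a\|z\|^2-b\|z'\|^2+2c\langle z,z'\rangle).$$

By Taylor's formula, the kernel of $e(z,z')C$ at $(x,x')$ is the kernel of $C$ at $((x,z),(x',z'))$.

For a random vector $Z$ with all moments finite and a $\sigma$-field $\mathfrak G$, put $F(Z|\mathfrak G)=E\,e(Z,Z')$, where $Z,Z'$ are conditionally independent copies given $\mathfrak G$. Write $F_V=F(X|P_VX)$.

The kernel $\int f(Ux)f(Ux')\,dU$ is a positive semidefinite polynomial which is invariant under simultaneous orthogonal transformations of $x$ and $x'$. Every polynomial with this invariance is a polynomial in the inner products (Weyl, 1939). The kernel therefore comes from some $C\in\mathcal P_p$, and

$$T_f(V)=(F_VC)(0).\tag{3}$$

**Definition 2.** *We write $F\succeq_n0$ if $F$ maps $\mathcal P_{n+j}$ into $\mathcal P_j$ for every $j\ge0$. We write $F'\preceq_nF$ if $F-F'\succeq_n0$.*

The index counts the dimensions used, and it may always be increased. The relation is preserved by sums and by integration against positive measures. Indices add under multiplication: if $F\succeq_n0$ and $F'\succeq_{n'}0$, then $FF'\succeq_{n+n'}0$. By (3), $F_V\preceq_pF_{V'}$ implies $T_f(V)\le T_f(V')$.

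By a *Laplace transform* we mean a series $\int e^{-ts}\mu(dt)$, where $\mu$ is a positive measure on $[0,\infty)$ with all moments finite. A product of Laplace transforms is again one. Put $r_\theta=1+\theta s$. For $\kappa\ge0$ and $0\le\theta\le\sigma$, the series

$$r_\theta^{-\kappa},\qquad \exp(-\kappa s/r_\theta),\qquad (r_\theta/r_\sigma)^\kappa=\exp\Big(-\kappa\int_\theta^\sigma \frac{s}{r_\tau}\,d\tau\Big)\tag{4}$$

are Laplace transforms. For $\theta>0$, the first belongs to a gamma law. The other two belong to compound Poisson laws, because $s/r_\theta=(1-r_\theta^{-1})/\theta$. The case $\theta=0$ is immediate.

**Lemma 2.**

*(i) If $Z$ takes values in $\mathbb R^n$ and $\mathfrak G\subset\mathfrak G'$, then $0\preceq_nF(Z|\mathfrak G)\preceq_nF(Z|\mathfrak G')$.*

*(ii) Every Laplace transform is $\succeq_10$, and $c\succeq_10$.*

*(iii) For $\theta>0$ and $\kappa>1$,*

$$\theta h\,r_\theta^{-\kappa}\succeq_1-\frac{c\,r_\theta^{1-\kappa}}{2(\kappa-1)}.\tag{5}$$

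*Proof.* A positive semidefinite polynomial kernel has a positive semidefinite coefficient matrix. It is therefore a finite sum $\sum_lf_l(x,z)f_l(x',z')$ with polynomials $f_l$.

Applying $F(Z|\mathfrak G)$ gives the Gram kernel of the random vectors $(E[f_l(x,Z)|\mathfrak G])_l$. Applying $F(Z|\mathfrak G')-F(Z|\mathfrak G)$ gives the Gram kernel of the corresponding martingale differences. This proves (i).

Now let $z$ be scalar. Evaluating $f_l$, or $\partial_zf_l$, at $z=\sqrt t$ shows that

$$e^{-ts}\succeq_10,\qquad \tfrac12\partial_z\partial_{z'}e(z,z')\big|_{z=z'=\sqrt t}=(c+2th)e^{-ts}\succeq_10.$$

The first relation, and the second at $t=0$, give (ii). Integrating the second against the gamma law with shape $\kappa-1$ and scale $\theta$ gives (iii). □

We next compute the series of a coordinate $Z\sim N(y,\theta/2)$. If it is retained, its series is

$$E e^{-sZ^2}=r_\theta^{-1/2}\exp(-y^2s/r_\theta).$$

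If it is discarded, then $Z$ and $Z'$ are independent. The bivariate Gaussian integral gives $\Delta_\theta^{-1/2}\exp\{-y^2[s+2\theta(ab-c^2)]/\Delta_\theta\}$, where

$$\Delta_\theta=(1+\theta a)(1+\theta b)-\theta^2c^2=r_\theta+\theta c(1+r_\theta)+\theta^2h.\tag{6}$$

Using $ab-c^2=h+cs$, we write the series of a discarded coordinate as

$$\Delta_\theta^{-1/2}\exp\{-y^2(s/r_\theta+\varepsilon_\theta)\},\qquad \varepsilon_\theta=\frac{\theta[h(1+r_\theta)+\theta cs^2]}{r_\theta\Delta_\theta}.\tag{7}$$

This series is $\succeq_10$ by lemma 2(i).

Discarding a centred coordinate, instead of retaining it, thus multiplies the series by $Q_\theta=(r_\theta/\Delta_\theta)^{1/2}$. Differentiation gives

$$-\partial_\theta Q_\theta=\frac{G_\theta Q_\theta}{2r_\theta\Delta_\theta},\qquad G_\theta=r_\theta\partial_\theta\Delta_\theta-s\Delta_\theta=\theta h(1+r_\theta)+c(1+r_\theta^2).\tag{8}$$

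The next lemma makes $G_\theta$ positive by multiplying it by the series of six retained coordinates.

**Lemma 3.** *$G_\theta r_\theta^{-3}\succeq_20$ for every $\theta>0$.*

*Proof.* Applying (5) with $\kappa=3$ and with $\kappa=2$ gives

$$G_\theta r_\theta^{-3}\succeq_1c\,\big(r_\theta^{-3}-\tfrac14r_\theta^{-2}+\tfrac12r_\theta^{-1}\big)=c\int_0^\infty\Big(\frac{t^2}2-\frac t4+\frac12\Big)e^{-t}e^{-t\theta s}\,dt.$$

The quadratic is positive, so lemma 2(ii) completes the proof. □

### 4.2. Choosing among the principal components

**Theorem 1.** *Let $\mathcal H=\mathbb R^p$ and suppose that assumptions 1 and 2 hold. Let $i<j$. Let $S$ be a set of indices which contains neither $i$ nor $j$, and which contains at least four indices smaller than $i$. Then, for every square-integrable $g(Y)$,*

$$\Pi(V_{S\cup\{i\}})\ge\Pi(V_{S\cup\{j\}}).$$

*Consequently, the first $k$ components are best among all sets of $k$ components that contain the first four. The first $k+4$ components are at least as good as any $k$ components.*

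*Proof.* Put $\theta_l=2\lambda_l$. Let $S_0$ consist of $i$ and four members of $S$ smaller than $i$. The series factor over the independent components. The $p-6$ components outside $S_0\cup\{j\}$ contribute a common factor $H\succeq_{p-6}0$. By (8),

$$F_{V_{S\cup\{i\}}}-F_{V_{S\cup\{j\}}}=H\,(Q_{\theta_j}-Q_{\theta_i})\prod_{l\in S_0\cup\{j\}}r_{\theta_l}^{-1/2}=\frac H2\int_{\theta_j}^{\theta_i}L_\theta\,(G_\theta r_\theta^{-3})\,\Delta_\theta^{-3/2}\,d\theta,$$

where

$$L_\theta=r_{\theta_j}^{-1/2}\prod_{l\in S_0}(r_\theta/r_{\theta_l})^{1/2}.$$

Since $\theta\le\theta_l$ for all $l\in S_0$, (4) shows that $L_\theta$ is a Laplace transform. The three factors of the integrand are therefore positive with indices 1, 2 and 3. The difference is $\succeq_p0$, and (3) and lemma 1 give the inequality.

The first consequence follows by repeated exchanges. For the second, enlarge the given set to include the first four components, which cannot decrease $\Pi$. □

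**Remark 1.** The inequality for $T_f$ needs only the six components in $S_0\cup\{j\}$ to be jointly Gaussian and independent of the rest. To see this, replace $U$ by $UU_0$, where $U_0$ is Haar on those six coordinates. Condition on $U$ and on the other retained components, integrate out the other discarded components, and apply the case $p=6$.

### 4.3. Arbitrary unsupervised reductions

For $k\ge1$, define

$$K(k)=k+10+\min_{\ell\in\mathbb N}\big\{\ell+2\lceil(1+5/\ell)^{k/2}\rceil\big\}.$$

Taking $\ell=k$ gives $K(k)\le2k+36$. For $k\geq2$, taking $\ell=\lceil5k/\log k\rceil$ gives

$$K(k)\le k+5k/\log k+2\sqrt k+13.$$

We set $V_K=\mathbb R^p$ when $K\ge p$.

**Theorem 2.** *Let $\mathcal H=\mathbb R^p$ and suppose that assumptions 1 and 2 hold. For every unsupervised reduction $V$ of dimension at most $k$, and every square-integrable $g(Y)$,*

$$\Pi(V)\le\Pi(V_{K(k)}).$$

The new difficulty is that the discarded coordinates have nonzero conditional means. These introduce the terms $\varepsilon_\theta$ in (7), which have no sign. Lemma 4 bounds each term by a multiple of the loss from discarding two centred coordinates. Lemma 5 bounds the total multiple in terms of $k$ alone. The extra components then pay for that loss.

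We write $r=r_1=1+s$.

**Lemma 4.** *Let $\kappa\ge4$ and $0\le\theta\le\theta_*\le1$. Put $\delta=5/(2\kappa-2)$ and $J=1-Q_{\theta_*}^2$. Then*

$$Jr^{-1}\succeq_30,\qquad(1-J)r^{-1}\succeq_30,\qquad(\varepsilon_\theta+\delta Jr/r_\theta)\,r^{-\kappa}\succeq_70.$$

*Proof.* The first two series are $r_{\theta_*}/r$ times $r_{\theta_*}^{-1}-\Delta_{\theta_*}^{-1}$ and $\Delta_{\theta_*}^{-1}$ respectively. Both of these factors are $\succeq_20$ by lemma 2(i), and $r_{\theta_*}/r$ is a Laplace transform.

By (6), (7) and (8), the third series is the sum of

$$\frac{\theta}{r_\theta\Delta_\theta}\big[h(1+r_\theta)+\theta cs^2+\delta cr\big]r^{-\kappa},\tag{9}$$

$$\frac{\delta r^{1-\kappa}}{r_\theta}\Big(1-Q_\theta^2-\frac{\theta c}{\Delta_\theta}\Big)=\delta\theta\,(r^{1-\kappa}r_\theta^{1/2})\,\Delta_\theta^{-1}\,\big[(cr_\theta+\theta h)r_\theta^{-3/2}\big],\tag{10}$$

$$\frac{\delta r^{1-\kappa}}{r_\theta}(Q_\theta^2-Q_{\theta_*}^2)=\delta\int_\theta^{\theta_*}(r^{1-\kappa}r_\theta^{-1}r_\sigma^3)\,\Delta_\sigma^{-2}\,\big[G_\sigma r_\sigma^{-3}\big]\,d\sigma.\tag{11}$$

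On the right of (10) and (11), the first factors in parentheses are Laplace transforms because $\kappa\ge4$. Hence (10) is $\succeq_40$, by (5) with shape $3/2$, and (11) is $\succeq_70$, by lemma 3.

For (9), write $1+r_\theta=2-\theta+\theta r$ and $s=r-1$. Apply (5) at scale 1 with shapes $\kappa$ and $\kappa-1$. If $\gamma_\kappa$ is the gamma density with shape $\kappa$ and scale 1, this gives

$$\big[h(1+r_\theta)+\theta cs^2+\delta cr\big]r^{-\kappa}\succeq_1c\int_0^\infty w(t)\gamma_\kappa(t)e^{-ts}\,dt,$$

where

$$w(t)=\theta\Big[1-\frac{2(\kappa-1)}t+\frac{(\kappa-1)(\kappa-5/2)}{t^2}\Big]-\frac{2-\theta}{2t}+\frac5{2t}.$$

Since $(\kappa-1)(\kappa-5/2)\ge(\kappa-2)^2$, the square bracket in $w$ is at least $-2/t$. Thus $w(t)\ge3(1-\theta)/(2t)\ge0$, and (9) is $\succeq_50$. □

**Lemma 5.** *Let $A$ and $B=\mathrm{diag}(\theta_1,\dots,\theta_d)$ be positive semidefinite matrices. Suppose that $A$ has rank at most $k$ and that the eigenvalues of $\Theta=A+B$ lie in $(0,1]$. For $y\sim N(0,A/2)$ and $0\le\eta<1$, put*

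$$W_\eta=E\exp\Big\{-\sum_ly_l^2(s-\eta r)/r_{\theta_l}\Big\}.$$

*Then $W_\eta$ and $(1-\eta)^{-k/2}W_0-W_\eta$ are Laplace transforms.*

*Proof.* We have

$$r/r_\theta=1+(1-\theta)s/r_\theta.\tag{12}$$

By (4), the exponential is a Laplace transform of total mass $e^{\eta\|y\|^2}$. All moments remain finite after taking the expectation, since $\eta\|A\|<1$. This proves the first claim.

Put $\Theta_\eta=\Theta-\eta A$, which is positive definite. The Gaussian integral is

$$W_\eta=\det(I+sB)^{1/2}\det(I-\Theta+r\Theta_\eta)^{-1/2}.\tag{13}$$

Let $(\mu_l,v_l)$ be orthonormal eigenpairs of $\Theta_\eta^{-1/2}(I-\Theta)\Theta_\eta^{-1/2}$, and put $\omega_l=v_l^{\mathsf T}\Theta_\eta^{-1/2}A\Theta_\eta^{-1/2}v_l$. The $\mu_l$ and $\omega_l$ are nonnegative. Since $\Theta_\eta-(1-\eta)A=B$ is positive semidefinite and $A$ has rank at most $k$, we have $\sum_l\omega_l\le k/(1-\eta)$.

Now $\partial_\eta\log W_\eta=\frac12\sum_l\omega_lr/(\mu_l+r)$, so

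$$-\partial_\eta\{(1-\eta)^{k/2}W_\eta\}=\tfrac12(1-\eta)^{k/2}W_\eta\Big[\frac k{1-\eta}-\sum_l\omega_l+\sum_l\frac{\omega_l\mu_l}{\mu_l+1+s}\Big].$$

The right side is a Laplace transform. Integrating from 0 to $\eta$ proves the second claim. □

*Proof of theorem 2.* Fix $\ell\in\mathbb N$ and put

$$n=\ell+11,\quad\kappa=\frac{n-4}2,\quad\delta=\frac5{\ell+5},\quad M=\lceil(1-\delta)^{-k/2}\rceil-1,\quad m=2M+1.$$

Then $\kappa\geq4$ and $\delta=5/(2\kappa-2)$. It suffices to prove $F_V\preceq_pF_{V_K}$ for $K=k+n+m$ and fixed $\Sigma$ and $V$. We may assume that $p>K$, and we rescale so that $2\lambda_n=1$. Put $d=p-n$. Since $n\geq12$, any index up to $d+12$ is admissible.

By lemma 2(i), we may enlarge $V$ to $V+V_n=V_n\oplus V'$, where $V'\perp V_n$ and $\dim V'\le k$. The first $n$ components contribute the factor $L_0r^{-\kappa-2}$, where $L_0=\prod_{l\le n}(r/r_{2\lambda_l})^{1/2}$ is a Laplace transform.

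Let $Z$ consist of the other $d$ components, and let $\Theta=2\mathrm{Var}(Z)$. Given $P_{V'}X$, the law of $Z$ is $N(y,B/2)$. Here $y\sim N(0,A/2)$, $A+B=\Theta$, and $A$ has rank at most $k$. Choose orthonormal coordinates in which $B=\mathrm{diag}(\theta_1,\dots,\theta_d)$, with $1\ge\theta_1\ge\dots\ge\theta_d\ge0$. Put

$$\theta_*=\theta_m,\qquad R=r_{\theta_*}^{-1},\qquad D=\Delta_{\theta_*}^{-1},\qquad J=1-D/R.$$

*Step 1: centring $m-1$ discarded coordinates.* Fix $y$. Write the first $m$ coordinates of $Z$ as $\xi+\zeta$, where $\zeta\sim N(0,\theta_*I_m/2)$ is independent of the Gaussian vector $\xi$. Reveal $\xi$, and reveal the component of $\zeta$ along $\xi$, using a fixed direction if $\xi=0$.

After a rotation, one coordinate is then known and the other $m-1$ are independent $N(0,\theta_*/2)$. The resulting series is therefore $Q_{\theta_*}^{m-1}$ times the series obtained by retaining all $m$ coordinates. By lemma 2(i), the original series of these $m$ coordinates is

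$$\preceq_m\ D^ML_1\exp\Big(-\sum_{l\le m}y_l^2s/r_{\theta_l}\Big),\qquad L_1=r_{\theta_*}^M\prod_{l\le m}r_{\theta_l}^{-1/2}.$$

By (4), $L_1$ is a Laplace transform. Define

$$H=L_0L_1\prod_{l>m}\Delta_{\theta_l}^{-1/2},\quad\Lambda=\sum_{l\le d}\frac{y_l^2s}{r_{\theta_l}},\quad\Upsilon=\sum_{l\le d}\frac{y_l^2r}{r_{\theta_l}},\quad\mathcal E=\sum_{l>m}y_l^2\varepsilon_{\theta_l},$$

$$\Psi(u,\eta)=D^MH\exp(-\Lambda-u\mathcal E+\eta\Upsilon).$$

Using (7) for the remaining coordinates, we have shown that

$$F_V\preceq_pr^{-\kappa-2}E\,\Psi(1,0).\tag{14}$$

*Step 2: centring the other discarded coordinates.* Let $u,\eta\ge0$ with $u+\eta\le1$. By (4) and (12), $\Psi(u,\eta)$ is the product of $D^M$, the $d-m$ series (7) with means $\sqrt u\,y_l$, and one Laplace transform. Hence $\Psi(u,\eta)\succeq_d0$.

Since $\Upsilon r^{-1}$ is a Laplace transform, lemma 4 gives

$$(\mathcal E+\delta J\Upsilon)r^{-\kappa}\succeq_70,\qquad(\mathcal E+\delta\Upsilon)r^{-\kappa}\succeq_70,\qquad J\Upsilon r^{-2}\succeq_40.\tag{15}$$

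For $0\le v\le u\le 1$, the derivative of $\Psi(u-v,\delta v)$ with respect to $v$ is $(\mathcal E+\delta\Upsilon)\Psi(u-v,\delta v)$. The second relation in (15) therefore gives

$$r^{-\kappa}\Psi(u,0)\preceq_{d+7}r^{-\kappa}\Psi(0,\delta u).$$

Combining this with the first and third relations,

$$\begin{aligned}r^{-\kappa-2}[\Psi(1,0)-\Psi(0,0)]&=-\int_0^1r^{-\kappa-2}\mathcal E\,\Psi(u,0)\,du\\&\preceq_{d+8}\ \delta\int_0^1(J\Upsilon r^{-2})\,r^{-\kappa}\Psi(u,0)\,du\\&\preceq_{d+11}\ \delta\int_0^1(J\Upsilon r^{-2})\,r^{-\kappa}\Psi(0,\delta u)\,du\\&=Jr^{-\kappa-2}[\Psi(0,\delta)-\Psi(0,0)].\end{aligned}$$

Now average over $y$. We have $E\Psi(0,\eta)=D^MHW_\eta$, and $(M+1)W_0-W_\delta$ is a Laplace transform by lemma 5. Since $Jr^{-1}\succeq_30$, (14) yields

$$F_V\preceq_pD^M(1+MJ)\,HW_0\,r^{-\kappa-2}.\tag{16}$$

*Step 3: absorbing the factor $1+MJ$.* The identity

$$R^M-D^M(1+MJ)=J\sum_{j=0}^{M-1}D^j(R^{M-j}-D^{M-j})$$

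follows from $D=R(1-J)$. Each summand is $\succeq_{2M}0$ by lemma 2(i). The right side multiplied by $r^{-1}$ is thus $\succeq_{2M+3}0$. We may therefore replace $D^M(1+MJ)$ by $R^M$ in (16), with total index at most $d+4$. Using (13) at $\eta=0$, we obtain

$$F_V\preceq_p\Phi(\theta_{m+1},\dots,\theta_d):=\det(I+2s\Sigma)^{-1/2}\prod_{l>m}Q_{\theta_l}.$$

*Step 4: lowering the discarded variances.* Let $\sigma_l=2\lambda_{n+l}$ be the eigenvalues of $\Theta$, and set $\sigma_l=0$ for $l>d$. Since $\Theta-B$ is positive semidefinite of rank at most $k$, Weyl's eigenvalue inequalities give

$$\sigma_{l+k}\le\theta_l\le\sigma_l.$$

For any arguments in these ranges, (4) shows that $\Phi$ is the product of $r^{-3}$, a Laplace transform and $\prod_{l>m}\Delta_{\theta_l}^{-1/2}$. By (8) and lemma 3,

$$-\partial_{\theta_l}\Phi=\frac{G_{\theta_l}\Phi}{2r_{\theta_l}\Delta_{\theta_l}}\succeq_{d+5}0.$$

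We may therefore lower each $\theta_l$, for $l>m$, to $\sigma_{l+k}$. The result is

$$\det(I+2s\Sigma)^{-1/2}\prod_{i>K}Q_{2\lambda_i}=F_{V_K}.$$

Equation (3) and lemma 1 complete the proof. □

**Remark 2.** No structure was placed on the range of $Y$. Summing over coordinates extends both theorems to Hilbert-valued $g$. They therefore also apply to the prediction of class probabilities under the Brier score, and to the prediction of the whole conditional distribution through a kernel mean embedding.

## 5. Predictive power of PCA with infinite-dimensional predictors

Unitary invariance of $\Sigma$ is unavailable in infinite dimensions, which is why Jones, Artemiou and Li (2020) left the arbitrary $X$-$Y$ relation open there. Assumption 2(b) has no such difficulty. It holds, for example, when $Y$ is any function of independent noise and of a centred Gaussian process evaluated at $X$, provided the process has a Gaussian or polynomial covariance kernel. Our bounds do not involve $p$, so they pass to the limit.

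**Theorem 3.** *Under assumptions 1 and 2(b), theorem 1 (for finite $S$) and theorem 2 hold in every separable Hilbert space.*

*Proof.* Condition on $(\Sigma,V)$. For a function $f$ depending on $\nu$ and a subspace $W$, write $t(f,W)=E\{E[f(X)|P_WX,\nu]^2\}$. Define

$$f^{(p)}(X)=E[f_\nu(X)|P_{V_p}X,\nu].$$

Apply assumption 2(b) to unitary maps which are the identity on $V_p^\perp$. As in lemma 1, this shows that $t(f^{(p)},W)=E\,T_{f^{(p)}}(W)$ for every $W\subset V_p$, with $T$ computed in $V_p$. Moreover, $t(f^{(p)},W)=t(f_\nu,W)$ for such $W$. Taking $p$ large proves theorem 1.

For theorem 2, let $p\ge K=K(k)$ and $W=P_{V_p}V$, so that $\dim W\le k$. The vector $P_VX$ is a function of $P_WX$ and $X-P_{V_p}X$. The latter is independent of $P_{V_p}X$. Hence

$$t(f^{(p)},V)\le t(f^{(p)},W)\le t(f^{(p)},V_K)=t(f_\nu,V_K).$$

By martingale convergence, $f^{(p)}(X)\to f_\nu(X)$ in $L^2$, so the left side tends to $t(f_\nu,V)$. Subtract $t(f_\nu,\{0\})$ and average over $(\Sigma,V)$. □

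## 6. Conclusion

For a Gaussian predictor, an opponent who does not know the orientation cannot defeat PCA. Whatever response is chosen, the first $(1+o(1))k$ components support nonparametric prediction at least as well as any $k$ unsupervised linear features. Once the first four components are retained, the order of the variances is also the order of usefulness, for all responses simultaneously.

These results have three limitations. They are averages over nature's choice, so they give no guarantee for a particular data set and no probability formula like (1). They concern population components and the best predictor based on them, not estimation error. Finally, they use Gaussianity, so they do not cover the components of a general nonlinear kernel. Section 2 shows that some condition on the predictor is unavoidable.

Proposition 1 shows that the number four in theorem 1 cannot be replaced by zero, and that theorem 2 is false with $K(1)=1$. We do not know the smallest admissible values. In particular, it remains open whether $K(k)$ can be replaced by $k$ for all sufficiently large $k$.
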